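# Congestion-Based Pricing Under Delay Bounds: A Tight Factor of Two for Convex, Additive Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the reservation of bandwidth and buffer on fixed routes under hard end-to-end delay bounds, which make utility maximization nonconvex. We assume that loss adds along a route, that per-hop loss is convex, nonincreasing and Lipschitz, and that utility is concave and nonincreasing in loss. Each class has a positive guaranteed rate, which is at least a fraction $u\ge0$ of any bandwidth it can reserve. We give a distributed pricing algorithm that respects all capacities and delay bounds in every round. From any feasible start, its utility is asymptotically at least that of the best allocation with all losses multiplied by $2-u$. This factor is tight in two senses: approximate price equilibria with a smaller factor need not exist, and attaining a smaller factor by any method is NP-hard. A version driven by queue counters needs no stochastic traffic model. For fluid traffic with bounded rate and bounded frequency of rate changes, it attains the same factor on time average, against the additive loss of the best fixed reservation.**

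***Index Terms*—Approximation, congestion-based pricing, delay guarantees, QoS, resource allocation.**

## I. Introduction

THIS paper asks how well prices can allocate network resources to applications that need a guarantee on delay. By *resources* we mean the bandwidth and buffer reserved for a class of traffic at each hop of its route. By a *delay guarantee* we mean a bound on the sum, over those hops, of buffer divided by bandwidth. Subject to that guarantee, each class wants low loss.

Jin, Venkitachalam, and Jordan [1] divided this task among users, links, and intermediaries called *arbitragers*. When no delay bound is binding, their problem is a concave program, and they prove that prices solve it. When a bound is binding, the feasible set need not be convex. For this case they obtain necessary conditions and report convergence in their experiments. They leave open how good an allocation prices can guarantee, and whether another mechanism could do better.

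We determine the worst-case answer for convex Lipschitz loss functions and concave utilities. Let $u$ be a lower bound on the ratio of guaranteed rate to reserved bandwidth. If each class is guaranteed its mean rate, this ratio is the utilization of the reservation. The answer is a factor of $2-u$ in loss, independent of the topology, the route lengths, and the number of classes.

First, prices attain this factor. Marginal-cost pricing alone does not, since it can come to rest at an arbitrarily poor local optimum. One correction suffices: at a hop limited by delay, the arbitrager adds the current loss divided by the current bandwidth to its bid for bandwidth.

Second, the factor cannot be improved. Prices supporting a smaller factor may fail to exist. Unless P = NP, no polynomial-time algorithm guarantees a smaller factor either, even with central control and complete information.

Third, the corrected bid can be measured. It is the traffic offered during congestion periods, divided by the bandwidth. This gives a guarantee for tandem fluid queues without stationarity or independence assumptions.

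Section II discusses earlier work. Section III sets up the model and proves the inequality behind the correction. Section IV treats price equilibria, and Section V gives the dynamic algorithms. Section VI proves the hardness result.

## II. Related Work

Low and Varaiya [2] priced bandwidth and buffer as substitutes. Kelly *et al.* [3] and Low and Lapsley [4] developed price-based decomposition for concave utility maximization. Our model and its three roles come from [1]. Convexity of loss is a mild assumption: Kumaran *et al.* [5] proved that the loss ratio of a fluid queue is always jointly convex in bandwidth and buffer.

Without convexity, dual price updates can fail [6], and exact price equilibria correspond to a zero duality gap [7]. For separable problems, Udell and Boyd [8] bound this gap by an additive term that grows with the number of active constraints. Our bound is multiplicative and does not grow with the network.

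Lorenz and Orda [9] partition an end-to-end requirement among links with given cost functions. Liu *et al.* [10] maximize utility under maximum-delay constraints in a routing model with constant link delays, and obtain constant ratios by relaxing the constraints. We know of no earlier constant-factor guarantee or hardness result for the problem in [1]. The closest result in spirit is that of Paccagnan and Gairing [11], who show that taxes attain the best polynomial-time approximation in atomic congestion games.

Several of our tools are established. Affine bounds for bilinear terms appear in [12], [13]. We use Zinkevich's analysis of projected gradient steps [14]. Its use with approximate linearizations is known from submodular optimization and is formalized in [15]. Adjustment through feasible allocations goes back to Heal [16], and the accumulation of affine bounds to Kelley [17]. Our queue counters are those of perturbation analysis [18], and Lemma 4 is a form of the convexity in [5] and the burst reduction in [19]. The hardness proof adapts the variable rings of three-dimensional matching [20]. It also draws on the ideas that two commodities can encode linear programs [21] and that two-prover games yield hardness for nonconvex programs [22].

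Our contributions are the corrected bid, its guarantee of $2-u$, and the two matching lower bounds.

## III. The Pricing Framework

### A. Network and User Models

Link $l$ has bandwidth $C_l$ and buffer $B_l$. Class $j$ has a route $r_j$, a delay bound $D_j$, and a guaranteed rate $\rho_j>0$. The guaranteed rates on link $l$ sum to at most $C_l$.

Class $j$ reserves bandwidth $c_{jl}$ and buffer $b_{jl}$ on each $l\in r_j$. Its bundle $x_j=(c_{jl},b_{jl})_{l\in r_j}$ is *admissible* if

$$c_{jl}\ge\rho_j,\qquad b_{jl}\ge0,\qquad \sum_{l\in r_j}b_{jl}/c_{jl}\le D_j. \tag{1}$$

An allocation $x$ is *feasible* if all its bundles are admissible and

$$\sum_j c_{jl}\le C_l,\qquad \sum_j b_{jl}\le B_l\qquad\forall l. \tag{2}$$

The loss of class $j$ is $L_j(x)=\sum_{l\in r_j}g_j(c_{jl},b_{jl})$. We assume that $g_j$ is nonnegative, convex, nonincreasing, and Lipschitz on $[\rho_j,\infty)\times[0,\infty)$. At each $(c,b)$ it therefore has *sensitivities* $p,q\ge0$, which we take to be bounded by its Lipschitz constant, such that

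$$g_j(c',b')\ge g_j(c,b)-p(c'-c)-q(b'-b)\qquad\forall c',b'. \tag{3}$$

The utility $U_j:[0,\infty)\to\mathbb R$ is concave and nonincreasing. At each $L$ it has a *marginal valuation* $\theta\ge0$ such that

$$U_j(L')\le U_j(L)-\theta(L'-L)\qquad\forall L'\ge0. \tag{4}$$

Marginal valuations are bounded on bounded intervals. Users follow the stated algorithms and do not act strategically.

### B. Optimal Resource Allocation

The goal is to maximize $W(x)=\sum_jU_j(L_j(x))$ over feasible $x$. This is Problem UD of [1] with guaranteed rates added.

Those rates may be arbitrarily small. With $m$ classes, replacing $(c_{jl},b_{jl})$ by $((1-t)c_{jl}+tC_l/m,\,(1-t)b_{jl})$ preserves (2) and increases no delay. Hence, for loss functions that are Lipschitz on the whole quadrant, sufficiently small guaranteed rates change the optimum by arbitrarily little.

For factors $\kappa_j\ge1$, define

$$W^*(\kappa)=\max_{x\text{ feasible}}\ \sum_jU_j\big(\kappa_jL_j(x)\big).$$

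A scalar $\kappa$ means that all factors are equal. An allocation *attains factor* $\kappa$ if $W(x)\ge W^*(\kappa)$. For linear utilities, this says that its weighted total loss is at most $\kappa$ times the minimum.

Put $u_j(x)=\min_{l\in r_j}\rho_j/c_{jl}$. Let $\mathcal N_u$ be the family of networks in which $u_j(x)\ge u$ for every class and every feasible $x$. Every network belongs to $\mathcal N_0$. The two-link example of [1], with mean rates guaranteed, belongs to $\mathcal N_{0.84}$, where our factor is $1.16$.

Local optimality gives no bounded factor.

*Example:* Let $0<\epsilon\le1/3$ and $U_j(L)=-L$. Links 1 and 2 have bandwidths 1 and 2 and ample buffer. Class 1 uses both, with $D_1=2$, $\rho_1=\epsilon/2$, and $g_1=\max\{1-b,\epsilon(3-b),0\}$. Class 2 uses link 2, with $\rho_2=1$ and $g_2=\epsilon(2-c)^+$.

Give class 1 the reservations $(1,2)$ and $(\rho_1,0)$, and give class 2 the remaining bandwidth. The total loss exceeds 1. In any nearby feasible allocation, class 2 has no more bandwidth than before, and class 1 has at most $\epsilon$ on link 2. A buffer $b$ there saves at most $b$ in loss but uses at least $b/\epsilon$ of delay, which adds at least $b$ to the loss on link 1. The allocation is thus locally optimal. Yet giving class 1 the reservation $(1,1)$ on both links yields total loss $5\epsilon$.

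### C. Bids and Quotes

Give each hop a delay allowance $d_{jl}$. Let $Z$ be the set of $z=(c,b,d)$ satisfying (2) and

$$c_{jl}\ge\rho_j,\qquad b_{jl},d_{jl}\ge0,\qquad \sum_{l\in r_j}d_{jl}\le D_j. \tag{5}$$

This polytope is a product of simplices, two for each link and one for each class. A point $z\in Z$ gives the feasible allocation $x(z)$ that uses buffer $\min\{b,cd\}$ at each hop. Every feasible allocation arises in this way, by taking $d=b/c$. The loss at a hop is

$$H(c,b,d)=g_j(c,\min\{b,cd\}).$$

Consider one hop in state $z=(c,b,d)$, and let $p,q$ be sensitivities at $(c,\min\{b,cd\})$. Define its *bid* for bandwidth, buffer, and delay by

$$\omega=\begin{cases}(p,\ q,\ 0)&\text{if }b\le cd,\\[2pt] \big(p+qd+H(z)/c,\ \ 0,\ \ qc\big)&\text{if }b\ge cd.\end{cases} \tag{6}$$

Either choice is allowed when $b=cd$. Without the term $H(z)/c$, the bid would be the ordinary marginal reduction in loss. The associated *quote* is the affine function

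$$Q(z')=H(z)-\omega\cdot(z'-z).$$

A quote is exact at the current state. Although it uses only local information, it is also controlled at every other state.

*Lemma 1:* For all $z'=(c',b',d')$ with $c'\ge\rho_j$ and $b',d'\ge0$,

$$Q(z')\le(2-\rho_j/c)\,H(z').$$

*Proof:* In the first case of (6), inequality (3) gives $Q(z')\le g_j(c',b')\le H(z')$, and $2-\rho_j/c\ge1$.

In the second case, define the nonnegative numbers

$$a=H(z)+pc+qcd,\qquad X=c'/c,\qquad Y=c(p+qd').$$

Substitution gives $Q(z')=a(2-X)-Y$. Monotonicity and (3) give

$$H(z')\ge g_j(c',c'd')\ge a-XY.$$

If $X\ge2$, then $Q(z')\le0$ and we are done. Otherwise, the identity

$$a(2-X)-Y=(2-X)(a-XY)-Y(1-X)^2$$

shows that $Q(z')\le(2-X)H(z')$. Finally, $X\ge\rho_j/c$. ■

Let $x=x(z)$, let $\theta_j$ be a marginal valuation at $L_j(x)$, and define the *weighted bids* $y_{jl}=\theta_j\omega_{jl}$. Summing Lemma 1 along the route and applying (4), we obtain

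$$U_j\big((2-u_j(x))L_j(x')\big)\le U_j(L_j(x))+y_j\cdot(z_j'-z_j) \tag{7}$$

for every admissible bundle $x'_j$, where $z_j'$ has $d'=b'/c'$.

## IV. Distributed Resource Allocation Using Pricing

Let $\beta_l,\gamma_l\ge0$ be prices for bandwidth and buffer, and write $\mathrm{cost}(x_j)=\sum_{l\in r_j}(\beta_lc_{jl}+\gamma_lb_{jl})$. These prices and a feasible $x$ form a *$\kappa$-equilibrium* if every resource with a positive price is sold out and

$$U_j(L_j(x))-\mathrm{cost}(x_j)\ge U_j(\kappa_jL_j(x'))-\mathrm{cost}(x_j') \tag{8}$$

for every class $j$ and admissible bundle $x'_j$. Thus a class could gain from another bundle only by an amount that disappears when that bundle's loss is multiplied by $\kappa_j$. The case $\kappa=1$ is ordinary competitive equilibrium.

### A. Existence of Equilibrium

*Theorem 1:* Every network in the model of Section III has a $\kappa$-equilibrium $x$ with $\kappa_j=2-u_j(x)$. Every $\kappa$-equilibrium attains factor $\kappa$.

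*Proof:* For $z\in Z$, let $V(z)$ be the convex hull of all vectors of weighted bids allowed at $z$. Those vectors are uniformly bounded and form a correspondence with closed graph. By Carathéodory's theorem, $V$ has the same properties. Inequality (7) is affine in $y$, so it holds for all $y\in V(z)$.

Apply Kakutani's fixed-point theorem, on the product of $Z$ and a large ball, to

$$(z,y)\mapsto\Big(\arg\max_{z'\in Z}\,y\cdot z'\Big)\times V(z).$$

We obtain $z$ and $y\in V(z)$ such that $z$ maximizes $y\cdot z'$ over $Z$. Linear programming duality gives prices for (2) that satisfy complementary slackness and make each $z_j$ maximize $y_j\cdot z_j'-\mathrm{cost}(z'_j)$ subject to (5).

If $b_{jl}>c_{jl}d_{jl}$, the class holds positive buffer while bidding zero for it, so $\gamma_l=0$. Passing from $z$ to $x(z)$ therefore changes no cost and leaves every positively priced resource sold out. Now (7) gives (8).

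For the second assertion, sum (8) over $j$ for a feasible $x'$. The total cost of $x$ is the value of all capacities, which is at least the total cost of $x'$. ■

### B. Limits of Price Equilibria

Fix $u\in(0,1)$ and an arbitrarily small $\nu>0$. Put

$$\rho=\frac{u}{1-u},\qquad \bar c=\rho+1=\frac1{1-u}.$$

A *probe* is a class with $R$ hops, guaranteed rate $\rho$, delay bound $(R-1)/\bar c$, and loss function $\nu(1-b)^+$. This is the exact loss ratio of a source of rate $\rho$ that occasionally sends a unit frame at once and then pauses for time $1/\rho$. Frames carry a fraction $\nu$ of its traffic.

A probe has loss $\nu$ if it reserves $(\rho,0)$ at one hop and $(\bar c,1)$ at all the others. It does worse if the same unit shortage of bandwidth is spread along the route.

*Lemma 2:* Let $0<\delta<1$. Suppose an admissible bundle of a probe has $c_i\le\bar c-w_i$, where $w_i\le\delta$ and $\sum_iw_i\ge1-\delta$. Then its loss is at least $\nu(2-u-\delta)/(1+\delta)$.

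*Proof:* Put $\tilde b_i=\min\{b_i,1\}$ and $m_i=1+w_i/\bar c\le1+\delta$. Since $\bar c/c_i\ge m_i$, the delay bound gives $\sum_im_i\tilde b_i\le R-1$. Hence

$$(1+\delta)\sum_i(1-\tilde b_i)\ge\sum_im_i(1-\tilde b_i)\ge1+(1-\delta)(1-u)\ge2-u-\delta.$$

The loss is $\nu\sum_i(1-\tilde b_i)$. ■

*Theorem 2:* For every $u\in[0,1)$ and $1\le\kappa<2-u$, some single-class network in $\mathcal N_u$ has no $\kappa$-equilibrium.

*Proof:* By increasing $u$ slightly, we may assume $u>0$. Take one probe with a strictly decreasing utility, on $R$ links of bandwidth $\bar c-1/R$ and buffer $R$. This network is in $\mathcal N_u$.

Suppose $x$ is a $\kappa$-equilibrium. The delay bound prevents any buffer from selling out, so buffer is free and $x$ costs $\sum_i\beta_i(\bar c-1/R)$. This is also the average cost of the $R$ bundles of loss $\nu$ described above. One of them therefore costs no more than $x$, and (8) gives $L(x)\le\kappa\nu$. For large $R$, this contradicts Lemma 2 with $w_i=\delta=1/R$. ■

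Theorem 9 of [1] asserts that an optimal allocation is an equilibrium of algorithms in which users maximize surplus net of a delay charge. If that maximization is global, such an equilibrium is a 1-equilibrium. The argument above does not need the guaranteed rate, and its strict gap survives a small perturbation that makes the loss function smooth and strictly convex. That theorem should therefore be read as a statement about first-order conditions.

## V. Dynamic Pricing

### A. Network, User, and Arbitrager

Start at any $z^1\in Z$ and use step sizes $s_k=s/\sqrt k$, where $s>0$ is arbitrary. Round $k$ operates the allocation $x^k=x(z^k)$.

**Arbitrager Algorithm A**: At each hop, form the quote $Q_{jl}^k$ at $z^k_{jl}$. *Without memory*, select this quote. *With memory*, select one of $Q^1_{jl},\dots,Q^k_{jl}$ that is largest at $z^k_{jl}$. Report to the user the sum of the selected quotes at the current state. On receiving $\theta_j^k$, multiply the selected bids by it to obtain $y_{jl}^k=(y^c_{jl},y^b_{jl},y^d_{jl})$. Then demand

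$$\begin{aligned}
c_{jl}^{k+1}&=\max\{\rho_j,\ c^k_{jl}+s_k(y^c_{jl}-\beta_l)\},\\
b_{jl}^{k+1}&=[\,b^k_{jl}+s_k(y^b_{jl}-\gamma_l)\,]^+,\\
d_{jl}^{k+1}&=[\,d^k_{jl}+s_k(y^d_{jl}-\alpha_j)\,]^+,
\end{aligned} \tag{9}$$

where $\alpha_j$ is the least nonnegative price for which $\sum_ld^{k+1}_{jl}\le D_j$.

**User Algorithm U**: Return a marginal valuation $\theta_j^k$ at the reported loss.

**Network Algorithm N**: At each link, choose the least nonnegative $\beta_l$ and $\gamma_l$ for which the demands (9) fit the capacities.

In each round, a link receives two numbers from each of its classes and announces two prices. A user receives one number and returns one.

The bids (6) are bounded on $Z$. By Lemma 1, the reported loss is at most twice the current loss, so the valuations are bounded as well. Let $G$ bound $\|y^k\|$, let $\Delta$ be the diameter of $Z$, and put

$$\epsilon_K=\frac{\Delta^2/(2s)+sG^2}{\sqrt K}.$$

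The next lemma is the standard estimate of [14].

*Lemma 3:* Every $x^k$ is feasible, and $\frac1K\sum_{k=1}^Ky^k\cdot(z'-z^k)\le\epsilon_K$ for all $z'\in Z$.

*Proof:* Each price is zero or makes its constraint tight. Thus (9) satisfies the optimality conditions for the Euclidean projection of $z^k+s_ky^k$ onto $Z$. It follows that $z^{k+1}\in Z$ and

$$\|z^{k+1}-z'\|^2\le\|z^k-z'\|^2-2s_k\,y^k\cdot(z'-z^k)+s_k^2G^2. \tag{10}$$

Divide by $2s_k$ and sum. The distance terms contribute at most $\Delta^2/(2s_K)$, and $\sum_{k\le K}s_k\le2s\sqrt K$. ■

### B. Dynamic Pricing Using Stored Quotes

*Theorem 3:* In the model of Section III, run Algorithms N, U, and A with memory. Let $\kappa_j=2-\inf_ku_j(x^k)$. Then

$$\frac1K\sum_{k=1}^KW(x^k)\ge W^*(\kappa)-\epsilon_K\quad\forall K,\qquad\text{and}\qquad\liminf_{k\to\infty}W(x^k)\ge W^*(\kappa).$$

In particular, both statements hold with $\kappa=2-u$ on $\mathcal N_u$.

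*Proof:* Define

$$F_k(z)=\sum_jU_j\Big(\sum_{l\in r_j}\max\{0,Q^1_{jl}(z_{jl}),\dots,Q^k_{jl}(z_{jl})\}\Big).$$

This function is concave, and $y^k$ is a supergradient at $z^k$. Lemma 1 gives $\max_ZF_k\ge W^*(\kappa)$. The newest quote is exact at $z^k$, so $F_k(z^k)\le W(x^k)$.

Let $z'$ represent an allocation that achieves $W^*(\kappa)$. Lemma 1 gives $F_k(z')\ge W^*(\kappa)$ for every $k$, so

$$W^*(\kappa)-W(x^k)\le F_k(z')-F_k(z^k)\le y^k\cdot(z'-z^k).$$

Lemma 3 now proves the first statement.

The functions $F_k$ are nonincreasing in $k$, bounded below, and uniformly Lipschitz on $Z$. They therefore converge uniformly to a continuous function $F$ whose maximum $F^*$ is at least $W^*(\kappa)$. Let $h_k$ be the distance from $z^k$ to the set of maximizers of $F$, and let $z^*$ be a nearest maximizer. Then

$$y^k\cdot(z^*-z^k)\ge F_k(z^*)-F_k(z^k)\ge F^*-F(z^k)-o(1).$$

Fix $\delta>0$. By compactness, there is $\mu>0$ such that $F^*-F(z^k)\ge\mu$ whenever $h_k\ge\delta$. For large $k$, (10) then shows that $h_k\ge\delta$ implies $h_{k+1}^2\le h_k^2-\mu s_k$.

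Since $\sum_ks_k=\infty$, we have $h_k<\delta$ infinitely often. For large $k$, the distance decreases whenever it is at least $\delta$, and it can otherwise increase by at most $s_kG\to0$. Hence $\limsup h_k\le\delta$. It follows that $h_k\to0$, and $W(x^k)\ge F(z^k)\to F^*$. ■

With $s=\Delta/G$, some allocation among the first $O(\Delta^2G^2/\epsilon^2)$ is within $\epsilon$ of $W^*(\kappa)$ or better. This count is polynomial in $1/\epsilon$, the network size, and the magnitudes of the data, including the Lipschitz constants and $1/\rho_j$.

The guarantee can also be given to all classes separately, as admission control requires.

*Corollary 1:* Suppose a network in $\mathcal N_u$ has a feasible allocation that meets given loss targets $\ell_j$. With utilities $U_j(L)=-(L-(2-u)\ell_j)^+$, the algorithms of Theorem 3 give $\limsup_kL_j(x^k)\le(2-u)\ell_j$ for every $j$.

*Proof:* Here $W^*(2-u)=0$, and every utility is nonpositive. ■

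### C. Dynamic Pricing Using Queue Measurements

We now replace the given loss functions by queues. Each round lasts for time $\tau$. At each hop, a class has a FIFO fluid queue with the bandwidth and buffer in $x^k$. Its output feeds the next hop, with no propagation delay. Fluid still queued at the end of a round is discarded.

In each round, a source's rate is piecewise constant, is at most $\bar a$, and has at most $\lambda\tau$ pieces. Otherwise the traffic is arbitrary and may depend on the algorithm's decisions. In this subsection, loss is measured as volume per unit time.

For input $A$ during one round, let $A(I)$ be the volume arriving in an interval $I$. Let $\Phi_A(c,b)$ be the overflow of an initially empty queue with bandwidth $c$ and buffer $b$. A *busy period* is a maximal interval in which the backlog is positive or the input rate exceeds $c$. If overflow occurs in a busy period, the interval from its start to the end of its last overflow is a *congestion period*.

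*Lemma 4:* The following statements hold.

1) $\Phi_A(c,b)=\max\sum_I\big(A(I)-c|I|-b\big)$, where the maximum is over finite, possibly empty, families of disjoint intervals. The congestion periods attain it.
2) If $A'$ is the output during the round of any such queue with input $A$, then $\Phi_{A'}\le\Phi_A$ everywhere.

*Proof:* During $I$, the queue serves at most $c|I|$ and its backlog grows by at most $b$. Its overflow is thus at least $A(I)-c|I|-b$. A congestion period starts empty, ends full, and has service rate $c$ throughout, so equality holds there. These periods contain all the overflow, which proves the first statement.

For the second, let the upstream bandwidth be $c_1$. If $c\ge c_1$, then $\Phi_{A'}(c,b)=0$. Otherwise, any time of positive upstream backlog has a neighborhood in which $A'$ has rate $c_1>c$. No downstream busy period can start at such a time. Every downstream congestion period $I$ therefore starts with the upstream queue empty, so $A'(I)\le A(I)$. Apply the first statement to both inputs. ■

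By the first statement, $g=\Phi_A/\tau$ is nonnegative and nonincreasing, and it satisfies (3) with

$$p=\frac{\text{total length of congestion periods}}{\tau},\qquad q=\frac{\text{number of congestion periods}}{\tau}.$$

These two counters and the overflow volume determine the bid. The number $a$ in Lemma 1 is the volume offered during congestion periods, divided by $\tau$. At a delay-limited hop, the corrected bid for bandwidth is $a/c$, whereas the ordinary marginal value is $(a-g)/c$. The correction thus amounts to counting offered traffic instead of accepted traffic.

Let $\Lambda_j^k$ be the actual end-to-end loss of class $j$ in round $k$, including the final discard. Let $A_j^k$ be its source traffic in that round. The additive model assigns to an allocation $x'$ the loss

$$L_j^k(x')=\frac1\tau\sum_{l\in r_j}\Phi_{A_j^k}(c'_{jl},b'_{jl}).$$

Let $\Theta$ bound the marginal valuations on $[0,\bar a]$.

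*Theorem 4:* In this queueing model, run Algorithms N, U, and A without memory, using the measured bids. All delivered fluid of class $j$ has delay at most $D_j$. For every feasible $x'$, even one chosen in hindsight,

$$\frac1K\sum_{k=1}^K\sum_jU_j(\Lambda_j^k)\ \ge\ \frac1K\sum_{k=1}^K\sum_jU_j\big((2-u_j(x^k))L^k_j(x')\big)-\epsilon_K-\frac{\Theta}{\tau}\sum_lB_l.$$

The constant $G$ in $\epsilon_K$ is independent of $K$ and $\tau$, and depends on the traffic only through $\bar a$ and $\lambda$.

*Proof:* Fluid waits at most $d_{jl}^k$ at hop $l$ and never crosses the end of a round. This proves the delay bound.

A busy period starts only at the beginning of a round or at an upward jump of the input rate. The output rate is piecewise constant and jumps upward only when the input rate does. Hence $q\le\lambda$ at every hop. Also $p\le1$, and the total overflow of a class is at most $\bar a\tau$. These facts bound $G$.

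Apply Lemma 1 at each hop to the function $\Phi_A/\tau$ of that hop's actual input. By the second statement of Lemma 4, applied along the route, this function is at most $\Phi_{A^k_j}/\tau$. Writing $O_j^k$ for the total measured overflow per unit time, (7) gives

$$U_j\big((2-u_j(x^k))L_j^k(x')\big)\le U_j(O_j^k)+y_j^k\cdot(z'_j-z^k_j).$$

The final discard satisfies $\sum_j(\Lambda_j^k-O^k_j)\le\sum_lB_l/\tau$, so it reduces total utility by at most $\Theta\sum_lB_l/\tau$. Sum over $j$, average over $k$, and apply Lemma 3. ■

With $\tau=\sqrt K$, the total error is $O(1/\sqrt K)$. The algorithm is judged by its actual loss, while the benchmark is the additive loss used in [1]. That benchmark bounds the overflow of $x'$ in the tandem from above and may exceed it.

## VI. Complexity Under Binding Delay Constraints

*Theorem 5:* Let $u\in[0,1)$ and $1\le\kappa<2-u$. On $\mathcal N_u$, it is NP-hard to find a feasible $x$ with $W(x)\ge W^*(\kappa)-1$. This holds with linear utilities, piecewise-linear loss functions, at most three classes per link, and rational data with polynomially bounded numerators and denominators.

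On such instances, Theorem 3 meets this requirement with $\kappa=2-u$ in polynomially many rounds. To prove Theorem 5, we build a network in which the probes can concentrate their bandwidth shortages only by solving a labeling problem.

### A. Label Cover

An instance of Label Cover is a bipartite graph with sides $V_1,V_2$, together with a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge. All vertices of $V_1$ have the same positive degree. A labeling satisfies $e=(v,v')$, where $v\in V_1$, if $\pi_e$ maps the label of $v$ to that of $v'$.

We use the following consequence of the PCP and parallel repetition theorems [23], [24]; see [25] for regular instances. *For every $\sigma>0$, there is $R\ge2$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than a fraction $\sigma$.*

By increasing $u$ slightly, assume it is positive and rational, and take $\nu$ rational. Choose a rational $\delta\in(0,1)$ with

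$$\kappa+\delta<(1-\delta)\frac{2-u-\delta}{1+\delta}, \tag{11}$$

and set $\sigma=\delta^2/4$. By taking disjoint copies of the instance, assume $n=|V_1|\ge1/\delta$.

Introduce a variable $w_{vi}\in[0,1]$ for each vertex and label, with the inequalities

$$\begin{aligned}
\textstyle\sum_i(1-w_{vi})&\le R-1&&(v\in V_1),\\
\textstyle\sum_iw_{v'i}&\le1&&(v'\in V_2),\\
w_{vi}+(1-w_{v'\pi_e(i)})&\le1&&(e=(v,v'),\ 1\le i\le R).
\end{aligned} \tag{12}$$

Each left side is a sum of at most $R$ *literals*, of the form $w$ or $1-w$. The indicator vector of a labeling that satisfies all edges satisfies (12).

### B. Network Construction

We use a small number $\eta>0$ and a large integer $P\ge2+2R/\eta$, both fixed below.

*Auxiliary classes.* An auxiliary class has a *type* $T\in\{1,2,3\}$ and a *budget* $S\le R$. It is a periodic on/off source with peak rate $P$ and on time $T$. Its mean rate, which is also its guaranteed rate, is $P-2$ for type 2 and $P-1$ otherwise. Its loss ratio and delay bound are

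$$g(c,b)=\frac{(P-c-b/T)^+}{P},\qquad D=\frac{TS}{P-2}.$$

Define its *shortfall* at a hop as $f=\min\{b/T,(P-c)^+\}$. Then $c\ge P-f-Pg(c,b)$ and $b/c\ge Tf/P$. Hence an admissible bundle with loss at most $\eta/P$ satisfies

$$c\ge P-f-\eta,\qquad b\ge Tf,\qquad \sum_{\text{hops}}f\le\frac{SP}{P-2}\le S+\eta. \tag{13}$$

Conversely, take nonnegative shortfalls that sum to at most $S$ and respect the guaranteed rate. The reservations $(P-f,Tf)$ are then admissible and have zero loss.

*Rings.* Let $N\ge2$ exceed the number of occurrences of every literal in (12). For each variable $w$, create $2N$ links, indexed cyclically, each with bandwidth $3P-2$ and buffer 4. For each $r=1,\dots,N$, add

- a type 1 class of budget 1 on links $2r-1$ and $2r$;
- a type 2 class of budget 2 on links $2r$ and $2r+1$.

Odd links represent the literal $w$, and even links represent $1-w$. Each ring link will also carry exactly one type 3 class.

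*Inequalities.* For each inequality in (12), add a type 3 class whose budget is the right side. For each literal on the left, route it through a link that represents that literal and has no type 3 class yet.

*Probes.* For each $v\in V_1$, route a probe through $R$ new *junction* links, each with bandwidth $P+\rho$ and buffer 4. For each $i$, add a type 3 *relay* class of budget 1. It uses junction $i$ and a link that represents $w_{vi}$ and has no type 3 class yet. Give each remaining ring link its own one-hop type 3 class of budget 1.

To make all routes paths in a graph, lay each probe's junctions in series and make the ring links vertex-disjoint. Join successive links of each auxiliary class by private links of bandwidth $P$ and zero buffer. Full reservations on these links add neither loss nor delay.

Probes have utility $-L/\nu$. Auxiliary classes have utility $-(2n+1)PL/\eta$.

The guaranteed rates fit on every link. They leave at most $\bar c$ for a probe and at most $P+1$ for an auxiliary class. We take $P$ large enough that $(P-2)/(P+1)\ge u$, so the network is in $\mathcal N_u$.

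### C. Analysis

*Proof of Theorem 5:* Suppose first that some labeling satisfies all edges, and let $w$ be its indicator vector. On a ring link whose literal has value $t$, give the three types the shortfalls

$$(f_1,f_2,f_3)=(t,\ 2-2t,\ t).$$

They use exactly the link's bandwidth and buffer. The budgets of types 1 and 2 hold because consecutive literals sum to one. The budgets of the inequality classes hold by (12).

Give each relay the shortfall $1-w_{vi}$ at its junction, which meets its budget. This leaves bandwidth $\bar c-w_{vi}$ and buffer at least 1 for the probe. Each probe can thus have loss $\nu$ while every auxiliary class has loss zero. Therefore

$$W^*(\kappa)\ge-\kappa n. \tag{14}$$

Conversely, suppose a feasible $x$ has $W(x)\ge-\kappa n-1$. We show that some labeling satisfies at least a fraction $\sigma$ of the edges. Every auxiliary class has loss at most $\eta/P$, so (13) applies.

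On each ring link, the two capacity constraints give

$$f_1+f_2+f_3\ge2-3\eta,\qquad f_1+2f_2+3f_3\le4.$$

Three times the first inequality, less the second, gives the first inequality below. The other two are the budgets of types 1 and 2, with primes denoting the class's other link:

$$2f_1+f_2\ge2-9\eta,\qquad 2(f_1+f_1')\le2+2\eta,\qquad f_2+f_2'\le2+\eta. \tag{15}$$

Sum the slacks of all the inequalities (15) around one ring. The shortfalls cancel and leave $21N\eta$. Each inequality is therefore an equality up to $O(N\eta)$, with absolute constants throughout.

Up to this error, $f_2=2-2f_1$ on every link, and the values of $f_1$ on any two consecutive links sum to one. The bandwidth constraint then gives $f_3\ge f_1-O(N\eta)$. Define the ring's variable as $w=\min\{1,f_1\}$, evaluated on its first link. Moving around the ring, we find that every link satisfies

$$f_3\ge(\text{value of its literal})-O(N^2\eta).$$

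The type 3 budgets now show that (12) holds up to $O(RN^2\eta)$. They also show that a relay has shortfall at most $1-w_{vi}+O(N^2\eta)$ at its junction. Put $\xi=\delta/(R+1)$, and choose $\eta$ to be a sufficiently small constant multiple of $\xi/(RN^2)$. Then (12) holds up to $\xi$, and by (13) the probe bandwidths satisfy

$$c_{vi}\le\bar c-(w_{vi}-\xi),\qquad\text{where}\quad\sum_i(w_{vi}-\xi)\ge1-\delta.$$

Call $v\in V_1$ *light* if $w_{vi}\le\delta$ for all $i$. By Lemma 2, the probe of a light vertex contributes at least $(2-u-\delta)/(1+\delta)$ to $-W(x)$. Since $-W(x)\le(\kappa+\delta)n$, inequality (11) shows that more than $\delta n$ vertices are not light. Give each of them a label $i$ with $w_{vi}>\delta$, and label the light vertices arbitrarily.

Label each $v'\in V_2$ at random, choosing $i$ with probability at least $w_{v'i}/2$. This is possible because $\sum_iw_{v'i}\le1+\xi\le2$. By the last inequality in (12), an edge at a vertex that is not light is satisfied with probability at least $(\delta-\xi)/2\ge\delta/4$. Since the degrees in $V_1$ are equal, some labeling satisfies at least a fraction $\delta^2/4=\sigma$ of the edges.

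The network has polynomial size, and $1/\eta$ and $P$ can be taken to be polynomially bounded integers. Given a feasible $x$ with $W(x)\ge W^*(\kappa)-1$, test whether $W(x)\ge-\kappa n-1$. By (14) and the converse just proved, this test distinguishes the two cases of Label Cover. ■

## VII. Conclusion

For convex Lipschitz loss that adds along fixed routes, and concave utilities, prices enforce hard delay bounds at a cost of a factor $2-u$ in loss. The factor is tight for price equilibria and, unless P = NP, for all polynomial-time algorithms. In the worst case, a polynomial-time central planner therefore has no advantage over two prices per link and a locally measured correction. The factor approaches one when multiplexing keeps reservations close to guaranteed mean rates.

Two questions remain outside these results: whether a similar guarantee holds against the exact tandem loss of the best reservation, and what can be guaranteed when users anticipate their effect on prices.
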